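# A SHORT PROOF OF ROCKAFELLAR'S CONVERGENCE THEOREM FOR THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the proximal point algorithm for a maximal monotone operator on a real Hilbert space, with summable errors and with parameters bounded away from zero. Rockafellar proved that the iterates are bounded if and only if the operator has a zero, and that they then converge weakly to a zero. We give a proof of this theorem that needs no separate existence argument. In any finite run of the algorithm, one of the proximal points of that run can stand in for a zero in the usual telescoping sum. The reason is that a square matrix whose symmetric part has nonnegative entries has a row with nonnegative sum. Boundedness alone then makes the steps square summable, and existence and convergence are obtained together. Beyond the definitions, the proof uses only the weak sequential compactness of bounded sets.

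## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T$ is a multifunction from $H$ to $H$ which is *monotone*:

$$\langle z-z',\,w-w'\rangle\ge 0\qquad\text{for all } w\in T(z),\ w'\in T(z'). \tag{1.1}$$

We also take $T$ to be *maximal*, meaning that no pair can be added to its graph without violating (1.1). A *zero* of $T$ is a point $z$ with $0\in T(z)$.

Let $c_0,c_1,\dots$ be positive numbers. By Minty's theorem [12], the mappings $P_k=(I+c_kT)^{-1}$ are single-valued and defined on all of $H$. We need this fact only to give meaning to the *proximal point algorithm*, in which $z^0$ is arbitrary and $z^{k+1}$ approximates $P_k(z^k)$. Rockafellar [16] measures the error by one of the criteria

$$\|z^{k+1}-P_k(z^k)\|\le\varepsilon_k,\qquad \sum_k\varepsilon_k<\infty, \tag{A}$$

$$\operatorname{dist}\bigl(0,S_k(z^{k+1})\bigr)\le\varepsilon_k/c_k,\qquad \sum_k\varepsilon_k<\infty, \tag{A$'$}$$

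where $S_k(z)=T(z)+c_k^{-1}(z-z^k)$. His main theorem [16, Thm. 1], which extends work of Martinet [11], assumes either criterion and $\inf c_k>0$. It says that $\{z^k\}$ is bounded exactly when $T$ has a zero. In that case $z^k$ converges weakly to a zero, while $z^k-P_k(z^k)$ and $z^{k+1}-z^k$ tend strongly to $0$.

When a zero is given in advance, there is a standard argument; see [2, Thm. 23.41] for the exact algorithm. The squared distances to that zero telescope, so the steps tend to $0$. Maximality shows that the weak cluster points are zeros, and the reasoning of Opial [14] shows that there is only one of them. But the theorem also covers a sequence that is merely known to be bounded. The earlier proofs known to us deal with this by first constructing a zero, in one of three ways.

- *Truncation.* In [16], and likewise in Eckstein and Bertsekas [8], the normal cone of a large ball is added to $T$. One then invokes a theorem on the maximality of sums and an existence theorem for operators with bounded domain.
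- *Weighted means.* The monotonicity inequalities between the proximal points and an arbitrary point of the graph are summed and divided by $c_0+\dots+c_n$. A weakly convergent subsequence of the weighted means is extracted, and maximality identifies its limit as a zero. For this ergodic approach see Lions [10], Brézis and Lions [3], Djafari Rouhani and Khatibzadeh [7], and [15, §5].
- *Asymptotic centers.* One shows that an upper limit of averaged squared distances has a unique minimizer, and then that a resolvent fixes this minimizer. A recent instance, for the exact algorithm in Hadamard spaces, is Chaipunya and Kohsaka [4].

The second is the most economical of these. Even so, it goes twice through the same routine of estimating, passing to a weak limit and appealing to maximality: once for the means, and again for the iterates.

Our proof goes through that routine once. The telescoping argument does not really need a zero. To control the first $n+1$ steps, it needs only a point that satisfies the *sum* of the $n+1$ inequalities a zero would satisfy, and this point may change with $n$. Proposition 1 finds such a point among $P_0(z^0),\dots,P_n(z^n)$ by looking at the row sums of a matrix. This finite observation replaces the whole existence argument. No auxiliary operator, sequence of means or minimization problem is introduced, and no result of [16] is assumed.

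The symmetrization behind Proposition 1 is old. It underlies the extension theorem of Debrunner and Flor [6], and it appears in the proof of Minty's theorem given in [15, §1.1]. Monteiro and Svaiter [13] use it in the ergodic analysis of proximal methods. Comparing iterates with one another when no zero is available is also the approach of [7]. For Krasnoselskii–Mann iterations of a fixed nonexpansive mapping, it is known that the residuals of a bounded sequence can be shown to vanish first, with existence as a by-product; see Ishikawa [9] and Cominetti, Soto and Vaisman [5, §3.1], whose estimates are quite different. What we have not found elsewhere is the use of Proposition 1 to bound the steps directly, and the resulting shortening of the proof. The other steps are classical, and we write them out in full.

The theorem is proved in §2. For completeness, §3 deduces the rate of convergence under the Lipschitz condition of [16].

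## 2. Existence and convergence

Given the sequence $\{z^k\}$, put

$$p^k=P_k(z^k),\qquad q^k=z^k-p^k.$$

(In [16], $q^k$ is written $Q_k(z^k)$.) The definition of $P_k$ says that

$$c_k^{-1}q^k\in T(p^k). \tag{2.1}$$

Expanding the square of $z^k-y=(p^k-y)+q^k$ gives, for every $y\in H$,

$$\|z^k-y\|^2-\|p^k-y\|^2=\|q^k\|^2+2\langle p^k-y,\,q^k\rangle. \tag{2.2}$$

If $y$ is a zero, the last inner product is nonnegative by (1.1) and (2.1). The following substitute is available whether or not a zero exists.

**PROPOSITION 1.** *For each $n\ge0$ there is a point $y\in\{p^0,\dots,p^n\}$ such that*

$$\sum_{k=0}^n\langle p^k-y,\,q^k\rangle\ge0. \tag{2.3}$$

*Proof.* Let $a_{jk}=c_j\langle p^k-p^j,q^k\rangle$ for $0\le j,k\le n$. By (1.1) and (2.1),

$$a_{jk}+a_{kj}=c_jc_k\,\langle p^k-p^j,\;c_k^{-1}q^k-c_j^{-1}q^j\rangle\ge0 .$$

The entries of the matrix $(a_{jk})$ therefore have a nonnegative sum, and so do the entries of some row $j$. Take $y=p^j$. ∎

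The next statement, which is [16, Prop. 3], serves only to include criterion (A′).

**PROPOSITION 2.** *One has $\|z^{k+1}-p^k\|\le c_k\operatorname{dist}(0,S_k(z^{k+1}))$. In particular, (A′) implies (A).*

*Proof.* If $s\in S_k(z^{k+1})$, then $s-c_k^{-1}(z^{k+1}-z^k)\in T(z^{k+1})$. Comparing this with (2.1) through (1.1), we get $\langle z^{k+1}-p^k,\;c_ks-(z^{k+1}-p^k)\rangle\ge0$. Hence $\|z^{k+1}-p^k\|\le c_k\|s\|$. ∎

**THEOREM 1.** *Let $T$ be maximal monotone, let $\inf c_k>0$, and let $\{z^k\}$ satisfy (A) or (A′). Then $\{z^k\}$ is bounded if and only if $T$ has a zero. In that case $z^k$ converges weakly to a zero of $T$, and*

$$\lim_{k\to\infty}\|q^k\|=\lim_{k\to\infty}\|z^{k+1}-z^k\|=0. \tag{2.4}$$

*Proof.* By Proposition 2 we may assume (A).

(i) *If $y$ is a zero, then $\|z^k-y\|$ converges.* Indeed, (2.2) gives $\|p^k-y\|\le\|z^k-y\|$, so $\|z^{k+1}-y\|\le\|z^k-y\|+\varepsilon_k$. Thus $\|z^k-y\|+\sum_{i\ge k}\varepsilon_i$ is nonincreasing, which proves the claim. In particular, the existence of a zero makes $\{z^k\}$ bounded.

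From here on we assume only that $\{z^k\}$ is bounded.

(ii) *The limits (2.4) hold.* By (A), the set of all the points $z^k$ and $p^k$ has a finite diameter $d$. Fix $n$, take $y$ from Proposition 1, and sum (2.2):

$$
\begin{aligned}
\sum_{k=0}^n\|q^k\|^2&\le\sum_{k=0}^n\bigl(\|z^k-y\|^2-\|p^k-y\|^2\bigr)\\
&\le\|z^0-y\|^2+\sum_{k=0}^n\bigl(\|z^{k+1}-y\|^2-\|p^k-y\|^2\bigr)\\
&\le d^2+2d\sum_{k=0}^\infty\varepsilon_k .
\end{aligned}
\tag{2.5}
$$

For the last inequality, note that each distance involved is at most $d$, and that $\|z^{k+1}-y\|$ and $\|p^k-y\|$ differ by at most $\varepsilon_k$. The bound does not depend on $n$. Hence $q^k\to0$, and $\|z^{k+1}-z^k\|\le\|q^k\|+\varepsilon_k\to0$.

(iii) *Every weak cluster point is a zero.* Let a subsequence of $\{z^k\}$ converge weakly to $y$. Along it, $p^k=z^k-q^k$ converges weakly to $y$, while $c_k^{-1}q^k\to0$ strongly because $\inf c_k>0$. Whenever $w\in T(z)$, we may therefore pass to the limit in $\langle p^k-z,\,c_k^{-1}q^k-w\rangle\ge0$ and obtain $\langle y-z,\,0-w\rangle\ge0$. By maximality, $0\in T(y)$.

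(iv) *There is exactly one weak cluster point.* There is at least one, since $\{z^k\}$ is bounded, so $T$ has a zero by (iii). If $y$ and $y'$ are weak cluster points, then (iii) and (i) show that

$$2\langle z^k,\,y-y'\rangle=\|z^k-y'\|^2-\|z^k-y\|^2+\|y\|^2-\|y'\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle y,y-y'\rangle=\langle y',y-y'\rangle$, that is, $y=y'$. Being bounded, the whole sequence converges weakly to this point. ∎

*Remark 1.* The estimate (2.5) uses neither maximality nor the lower bound on $c_k$. For the exact algorithm, $z^{k+1}=p^k$, its first line telescopes and yields

$$\sum_{k=0}^{n}\|z^{k+1}-z^k\|^2\le\max_{1\le j\le n+1}\|z^j-z^0\|^2 .$$

This holds for every $n$ and all positive $c_k$, even if $T$ has no zero. Equality occurs when $T(0)=H$ and $T(z)=\varnothing$ for $z\ne0$.

*Remark 2.* If the domain of $T$ is bounded, then so is any exact proximal sequence with $c_k\equiv1$, by (2.1). Theorem 1 then supplies a zero. This existence result, which is an ingredient of the proof in [16], is here a consequence.

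*Remark 3.* The same proof covers the relaxed algorithm of [8]. Let $r^k=z^k-\rho_kq^k$, where $0<\sigma\le\rho_k\le2-\sigma$, and replace the inequality in (A) by $\|z^{k+1}-r^k\|\le\varepsilon_k$. In place of (2.2) one has

$$\|z^k-y\|^2-\|r^k-y\|^2=\rho_k(2-\rho_k)\|q^k\|^2+2\langle p^k-y,\,\rho_kq^k\rangle ,$$

so (i) holds with $r^k$ in place of $p^k$. Proposition 1 remains true with $\rho_kq^k$ and $\rho_kc_k$ in place of $q^k$ and $c_k$, since their quotient is unchanged. If $\{z^k\}$ is bounded, then so are $\{r^k\}$, $\{q^k\}$ and $\{p^k\}$. Taking $d$ to be the diameter of the set of all $z^k$, $p^k$ and $r^k$, the computation (2.5) gives $\sigma^2\sum\|q^k\|^2\le d^2+2d\sum\varepsilon_k$. Also $\|z^{k+1}-z^k\|\le2\|q^k\|+\varepsilon_k$. Steps (iii) and (iv) need no change.

## 3. Linear convergence under relative errors

The rate theorem of [16] uses the criterion

$$\|z^{k+1}-p^k\|\le\delta_k\|z^{k+1}-z^k\|,\qquad \delta_k\ge0,\qquad \sum_k\delta_k<\infty. \tag{B}$$

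By Proposition 2, this is implied by the variant (B′) in which the left side is replaced by $c_k\operatorname{dist}(0,S_k(z^{k+1}))$. The argument below is essentially that of [16, Thm. 2]. We include it to show that this result, too, needs nothing beyond §2.

**THEOREM 2.** *Let $T$ be maximal monotone, let $\inf c_k>0$, and let $\{z^k\}$ satisfy (B) or (B′). Suppose that $T$ has a zero $\bar z$ and that, for some $a\ge0$ and $\tau>0$,*

$$\|z-\bar z\|\le a\|w\|\qquad\text{for all } w\in T(z)\text{ with }\|w\|\le\tau. \tag{3.1}$$

*Put $\mu_k=a/(a^2+c_k^2)^{1/2}$. Then for all large $k$,*

$$\|z^{k+1}-\bar z\|\le\theta_k\|z^k-\bar z\|,\qquad\text{where }\ \theta_k=\frac{\mu_k+\delta_k}{1-\delta_k}. \tag{3.2}$$

*Moreover $\theta_k-\mu_k\to0$ and $\limsup\theta_k<1$. Thus $z^k\to\bar z$ strongly at a linear rate, and superlinearly if $c_k\to\infty$.*

*Proof.* From (B) and the triangle inequality,

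$$(1-\delta_k)\|z^{k+1}-\bar z\|\le\|p^k-\bar z\|+\delta_k\|z^k-\bar z\|. \tag{3.3}$$

Since $\bar z$ is a zero, (2.2) gives

$$\|p^k-\bar z\|^2+\|q^k\|^2\le\|z^k-\bar z\|^2. \tag{3.4}$$

Once $\delta_k\le\frac12$, these two inequalities imply $\|z^{k+1}-\bar z\|\le(1+4\delta_k)\|z^k-\bar z\|$. Hence $\{z^k\}$ is bounded, and (A) holds with $\varepsilon_k=\delta_k\|z^{k+1}-z^k\|$.

By (2.4), we have $\|c_k^{-1}q^k\|\le\tau$ for large $k$. For such $k$, (2.1) and (3.1) give $c_k\|p^k-\bar z\|\le a\|q^k\|$. With (3.4) this yields

$$(a^2+c_k^2)\|p^k-\bar z\|^2\le a^2\|z^k-\bar z\|^2 ,$$

and substitution in (3.3) proves (3.2). The remaining assertions follow from $\delta_k\to0$ and $\sup\mu_k<1$, together with $\mu_k\to0$ when $c_k\to\infty$. ∎
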